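# The Size of the MAP Support in the Bernoulli-Gaussian Signal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli-Gaussian signal of length $N$ and activity probability $p$ has about $k=Np$ non-zero entries. Som and Potter analyzed the MAP estimate of its support after restricting the search to sets of size at most $2k$. We ask how large the estimate can be without this cap, when the prior is exactly correct. For every $p<1/2$ we find the exact worst-case expected fraction of selected indices. It is the root $q>p$ of $D(q\|p)=H(p)$, and it always exceeds $2p$. We then let $p\to0$ and consider $M\times N$ matrices with the restricted isometry property. The worst-case factor by which the estimate overshoots $k$ is of order
$$\min\left\{\sqrt{\frac{M}{k\ln(1/p)}},\ \frac{\ln(1/p)}{\ln\ln(1/p)}\right\}.$$
Regression on the MAP support misses the usual prediction rate by the same factor. The cap is therefore essential, and the worst case deteriorates as measurements are added.

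## 1 Introduction

Let a sparse vector $x\in\mathbb R^N$ be observed through
$$y=Ax+e,$$
with a known matrix $A\in\mathbb R^{M\times N}$ and white Gaussian noise $e$. When the prior of $x$ is known, the maximum a posteriori (MAP) support maximizes the probability of exact support recovery. Som and Potter [1] gave guarantees for this estimate under a Bernoulli-Gaussian prior and the restricted isometry property (RIP). They did so after capping its size at twice the expected sparsity.

The cap looks harmless. The true support violates it with exponentially small probability, and so does a draw from the posterior. In this article we ask whether the mode of the posterior can violate it, and by how much.

Sections 1.1 and 1.2 describe earlier work and our contributions. Sections 2.1–2.3 fix the model and the estimator, and Sections 2.4–2.6 state three theorems. Section 3 contains the proofs, and Section 4 their consequences and limitations.

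### 1.1 Related Work

The closest work is [1], which treats only the capped estimator. For unitary matrices the MAP rule acts on each coordinate separately, and Turek *et al.* [2] analyzed it in closed form. For large random matrices, MAP estimators have been studied by the replica method [3, 4].

For general matrices, the known size and error bounds use a penalty with a margin. Birgé and Massart [5] identified minimal penalties in Gaussian model selection: a constant factor above them gives oracle inequalities, while smaller penalties can select very large models. Zhang and Zhang [6] showed that $\ell_0$-penalized least squares selects $O(k)$ variables when the penalty dominates the noise by a constant factor. Abramovich and Grinshtein [7] proved the prediction rate $k\ln(N/k)$ for MAP selection under a $g$-prior. Their margin comes from a fixed variance ratio, on which the constants depend. In our setting the true prior dictates the penalty, and there need not be any margin.

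Castillo *et al.* [8] and Kumar *et al.* [9] bounded the size of supports drawn from sparse posteriors. Such bounds do not control the mode, whose posterior probability can be exponentially small.

We borrow several tools. Our upper bound for arbitrary matrices is an elementary comparison of MAP decisions with conditional entropy, in the spirit of [10]. One lower bound uses the second moment method for random subset sums, as in [11]. Another selects Gaussian columns by their correlation with the data, as in sparse regression codes [12].

### 1.2 Contributions

Our first result is the exact worst-case expected size of the MAP support for every $p<1/2$. The main point is that linear Gaussian observations attain a bound that holds for every observation channel.

Our second result gives matching upper and lower bounds under the RIP hypothesis of [1], for both the size and the prediction error, as functions of $M$, $k$ and $p$. It shows that the conclusions of [6, 7] can fail for the true MAP estimate, even with an arbitrarily small RIP constant.

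Our third result shows that for general matrices the overshoot does not require a non-zero signal mean. We know of no earlier example of an unbounded overshoot under a correctly specified Bernoulli-Gaussian prior.

## 2 Problem Statement

### 2.1 Signal Model

Each index belongs to the support $S$ independently with probability $p\in(0,1/2)$. On $S$ the entries of $x$ are independent $\mathcal N(\mu_1,\sigma_1^2)$ with $\sigma_1>0$, and elsewhere they vanish. The noise $e\sim\mathcal N(0,\sigma_e^2I)$ is independent of $x$. We write
$$k=Np,\qquad L=\ln\frac{1-p}{p},\qquad \Pi(U)=p^{|U|}(1-p)^{N-|U|}.$$
The binary entropy and the binary relative entropy, in nats, are $H(p)$ and $D(q\|p)$. For an index set $U$, the indicator vector is $1_U$, the corresponding submatrix of $A$ is $A_U$, and the orthogonal projection onto its column space is $P_U$.

### 2.2 Coherence of Measurement Matrix

A matrix has RIP with $(t,\varepsilon)$ if
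$$(1-\varepsilon)\|v\|^2\le\|Av\|^2\le(1+\varepsilon)\|v\|^2$$
for all $v$ with at most $t$ non-zero entries. The hypothesis of [1] is RIP with $(4k,\varepsilon)$ and $\varepsilon\le1/3$.

We use the following result of [13]. For each $\delta\in(0,1)$ there are $C_\delta,c_\delta>0$ with this property. If $m\ge C_\delta t\ln(eN/t)$, then a matrix with $m$ rows, at most $N$ columns and independent $\mathcal N(0,1/m)$ entries has RIP with $(t,\delta)$ with probability at least $1-2e^{-c_\delta m}$.

### 2.3 Support Recovery

Given $S=U$, the observation has the Gaussian density $f_U$ with mean $\mu_1A1_U$ and covariance $\Phi(U)=\sigma_1^2A_UA_U^T+\sigma_e^2I$. The MAP support $\widehat S$ maximizes $\Pi(U)f_U(y)$ over all $U$. Equivalently, it minimizes
$$\gamma(U)=L|U|+\tfrac12\ln\det\Phi(U)+\tfrac12(y-\mu_1A1_U)^T\Phi(U)^{-1}(y-\mu_1A1_U).$$
Ties are broken by any fixed rule. The capped estimator of [1] minimizes $\gamma$ over $|U|\le2k$. We let $\widehat x$ be a least squares fit on $\widehat S$, so that $A\widehat x=P_{\widehat S}\,y$.

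### 2.4 Size of the MAP Support for Arbitrary Matrices

Let $q^*(p)$ be the unique root in $(p,1)$ of
$$D(q\|p)=H(p).$$
It exists because $D(\cdot\|p)$ increases on $[p,1]$ from $0$ to $\ln(1/p)>H(p)$.

**Theorem 1 (Exact Worst-Case Size).** *Fix $p\in(0,1/2)$.*

*(a) For all dimensions, matrices and parameters, $\mathbb E|\widehat S|\le q^*(p)N$.*

*(b) Let $q<q^*(p)$ and $\delta>0$. For all large $N$ there are a matrix and parameters $\mu_1,\sigma_1,\sigma_e$ for which $\mathbb P[|\widehat S|\ge qN]\ge1-\delta$. The number of rows does not depend on $N$.*

*Hence the supremum of $\mathbb E|\widehat S|/N$ equals $q^*(p)$.*

For $q\ge p$ we have $q\ln(q/ep)\le D(q\|p)\le q\ln(q/p)$. In particular $D(2p\|p)\le2p\ln2<H(p)$, so $q^*(p)>2p$. Thus the cap can be active with probability close to one for every $p$. The same inequalities give $q^*(p)/p\sim L/\ln L$ as $p\to0$.

### 2.5 Size and Error under RIP

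The next two theorems concern any sequence of problems with $p\to0$ and $k\to\infty$. "With high probability" means with probability tending to one along the sequence. Define
$$R=\min\left\{\sqrt{\frac{M}{kL}},\ \frac{L}{\ln L}\right\}.$$

**Theorem 2 (Overshoot under RIP).** *Fix $\varepsilon\in(0,1/3]$.*

*(a) For all matrices having RIP with $(4k,\varepsilon)$ and all parameters, with high probability*
$$|\widehat S|\le12(1+R)k,\qquad \|A(\widehat x-x)\|^2\le80(1+R)\,kL\,\sigma_e^2 .$$

*(b) There are $c,K>0$, depending only on $\varepsilon$, for which the following holds. Let $M\ge KkL$, $\mu_1=\sqrt{2L}\,\sigma_e$ and $0<\sigma_1\le\sigma_e$. Then there are $M\times N$ matrices having RIP with $(4k,\varepsilon)$ such that, with high probability,*
$$|\widehat S|\ge cRk,\qquad \|A(\widehat x-x)\|^2\ge cR\,kL\,\sigma_e^2 .$$

The worst-case overshoot is therefore bounded exactly when $M=O(kL)$. It reaches the order in Theorem 1 at $M\asymp kL^3/\ln^2L$, which is still $o(N)$. In part (b), $\|Ax\|^2$ is of order $kL\sigma_e^2$. So when $R\to\infty$, regression on the MAP support is worse than the estimate $0$ by an unbounded factor.

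### 2.6 Zero-Mean Signals

The lower bounds above use $\mu_1\ne0$. For general matrices this does not affect the order of the worst case.

**Theorem 3 (Overshoot with Zero Mean).** *Let $\mu_1=0$, and let $\sigma_1,\sigma_e>0$ be arbitrary. There are matrices with $M\le2N/L$ for which $|\widehat S|\ge ckL/\ln L$ with high probability, where $c>0$ is an absolute constant.*

## 3 Proofs

By rescaling we take $\sigma_e=1$, and we write $\mu=\mu_1$ and $\sigma=\sigma_1$. In asymptotic arguments, inequalities are asserted sufficiently far along the sequence.

### 3.1 Some Propositions

The ridge regression identity gives
$$\gamma(U)=L|U|+\tfrac12\ln\det\Phi(U)+\min_{\operatorname{supp}u\subseteq U}\left\{\tfrac12\|y-Au\|^2+\frac{\|u-\mu1_U\|^2}{2\sigma^2}\right\}.\tag{1}$$
For chi-squared variables we use the Chernoff bounds
$$\mathbb P[\chi^2_n\ge s]\le(es/d)^{d/2}e^{-s/2}\quad(n\le d\le s),\qquad \mathbb P[\chi_n^2\le n-s]\le e^{-s^2/(4n)}\quad(s>0).\tag{2}$$
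For $n\ge k$ we have $\binom Nn\le(e/p)^n\le e^{n(L+2)}$.

Put $\theta=\sqrt{2L-6\ln L}$. For large $L$ the interval $[\theta,\sqrt{2L}]$ contains $[\theta,\theta+1/\theta]$. A standard normal $\zeta$ therefore satisfies, for an absolute constant $c_1>0$,
$$\mathbb P[\theta\le\zeta\le\sqrt{2L}]\ge c_1pL^{5/2}.\tag{3}$$

The first two propositions are in the regime $p\to0$, $k\to\infty$, where $|S|\le2k$ with high probability.

**Proposition 1.** *For arbitrary matrices and parameters, with high probability*
$$|\widehat S|\le\frac{4kL}{\ln L}\qquad\text{and}\qquad\|(P_{\widehat S\cup S}-P_{\widehat S})y\|^2\le8kL .$$

*Proof.* Wherever $\widehat S=U$, we have $\Pi(W)f_W\le\Pi(U)f_U$ for every $W$. Thus for every measurable $\mathcal B$,
$$\mathbb P[S=W,\ \widehat S=U,\ y\in\mathcal B]\le\Pi(U)\int_{\mathcal B}f_U.\tag{4}$$
There are at most $(e/2p)^{2k}\le e^{3kL}$ sets $W$ with $|W|\le2k$.

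Take $\mathcal B=\mathbb R^M$ and sum (4) over these $W$ and over all $U$ with $|U|\ge t=4kL/\ln L$. The result is at most
$$e^{3kL}\,\mathbb P[|S|\ge t]\le e^{3kL}(ek/t)^t=e^{-(1-o(1))kL}.$$

Next take $\mathcal B=\{\|(P_{U\cup W}-P_U)y\|^2>8kL\}$. Under $f_U$ this squared norm is chi-squared with at most $2k$ degrees of freedom. Summing (4) over the same $W$ and all $U$ gives at most $e^{3kL}(4eL)^ke^{-4kL}$, which tends to zero. ∎

The next proposition relates the size of the estimate to its error.

**Proposition 2.** *Let $Z=\|P_{\widehat S\cup S}\,e\|^2$. For arbitrary matrices and parameters, with high probability*
$$\Big|\,\|A(\widehat x-x)\|-\sqrt Z\,\Big|\le\sqrt{8kL},\qquad Z\le3L\max\{|\widehat S|,3k\}.\tag{5}$$
*If $A$ has RIP with $(4k,1/3)$, then with high probability also*
$$Z\ge2L(|\widehat S|-3k).\tag{6}$$

*Proof.* We have
$$A(\widehat x-x)=P_{\widehat S\cup S}\,e-(P_{\widehat S\cup S}-P_{\widehat S})y,$$
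so the first bound follows from Proposition 1.

Condition on $S$ with $|S|\le2k$, and let $n\ge2k$. By (2), the probability that $\|P_{U\cup S}e\|^2\ge3nL$ for some $U$ of size $n$ is at most
$$e^{n(L+2)}(3eL/2)^ne^{-3nL/2}\le e^{-nL/4}.$$
The sum over $n$ tends to zero. Every smaller set lies in one of size $\lceil2k\rceil$, so the second bound follows.

For (6) we may assume $|\widehat S|\ge|S|$, since otherwise its right side is negative. Choose $U\subseteq\widehat S$ with $|U|=|S|$. By RIP,
$$\det\Phi(\widehat S)\ge\det\Phi(U)\ge(1+\tfrac23\sigma^2)^{|S|}\ge2^{-|S|}\det\Phi(S).$$
With high probability $\|x-\mu1_S\|^2\le3k\sigma^2$. Taking $u=x$ then shows that the minimum in (1) for $S$ is at most $\frac12(\|e\|^2+3k)$. The minimum for $\widehat S$ is at least
$$\tfrac12\|(I-P_{\widehat S\cup S})y\|^2=\tfrac12(\|e\|^2-Z).$$
Since $\gamma(\widehat S)\le\gamma(S)$, we get $Z\ge2L(|\widehat S|-2k)-2k\ln2-3k$, which implies (6). ∎

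The last proposition shows that the model can simulate exact linear constraints on the support. Here all dimensions are fixed.

**Proposition 3.** *Let $B,\Xi,F$ be matrices with $N$ columns, where $\Xi$ and $F$ have the same size. Take $\mu=1$, $\sigma=\eta^2$, and*
$$A=\begin{pmatrix}B/\eta\\ \Xi+F/\eta^2\end{pmatrix}.$$
*Write $x_j=1+\eta^2z_j$ on $S$ and $e=(e',e'')$, with $S,z,e$ not depending on $\eta$. Put $\tilde y=\Xi1_S+F_Sz_S+e''$, and let $g_U$ be the density of $\mathcal N(\Xi1_U,\,I+F_UF_U^T)$. Call $U$ compatible if $B1_U=B1_S$ and $F1_U=F1_S$.*

*As $\eta\to0$, the posterior converges almost surely to the distribution on compatible sets proportional to $\omega(U)=\Pi(U)g_U(\tilde y)$.*

*Proof.* The top block of $\sigma A$ tends to $0$ and its bottom block tends to $F$. Hence $\Phi(U)\to\operatorname{diag}(I,\,I+F_UF_U^T)$. The residual is
$$y-A1_U=A(1_S-1_U)+\sigma A_Sz_S+e.$$
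Its norm diverges if $U$ is incompatible. Otherwise it tends to $(e',\,\tilde y-\Xi1_U)$, whose first block does not depend on $U$. ∎

### 3.2 Proof of Theorem 1

**Part (a).** Let $\nu$ be the law of $\widehat S$, and let $\Pi(\cdot|y)$ be the posterior. The law of $(\widehat S,y)$ has density $1\{U=\widehat S(y)\}/\Pi(U|y)$ with respect to the law of $(S,y)$. Data processing and the maximality of $\widehat S$ give
$$D(\nu\|\Pi)\le\mathbb E[-\ln\Pi(\widehat S|y)]\le\mathbb E[-\ln\Pi(S|y)]=H(S|y)\le NH(p).\tag{7}$$
Since $\Pi$ is a product measure and $D(\cdot\|p)$ is convex,
$$D(\nu\|\Pi)\ge\sum_jD\big(\mathbb P[j\in\widehat S]\,\big\|\,p\big)\ge N\,D\big(\mathbb E|\widehat S|/N\,\big\|\,p\big).$$
This proves (a).

**Part (b).** We may assume $q>p$. It suffices to obtain size $(q-o(1))N$, since $q$ can then be increased slightly. The identity
$$D(q\|p)-H(p)=(q-p)L-H(q)$$
lets us choose $\lambda$ with $(q-p)L<\lambda<H(q)$.

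We will give each of several measurements a huge variance under the true support. Removing that variance from one measurement gains about $\lambda N$ in log-likelihood. Linear constraints will allow the removal only if about $(q-p)N$ indices are added, at a smaller cost of about $(q-p)LN$.

*Construction.* Let $r$ be a large integer, fixed below independently of $N$. Let $a\ge1$ be a mode of the binomial distribution with parameters $(r,p)$, and let $m=\lceil r^3(1-p)^{-r}\rceil$.

Reserve disjoint sets $I_i^+,I_i^-,I_i^0$ of size $r$ for $i=1,\dots,m$. The other $n=N-3rm$ indices form $I_*$. For a set $U$, let $u_i^+,u_i^-,u_i^0,u_*$ be the sizes of its intersections with these sets. For $S$ we write $s_i^+,s_i^-,s_i^0,s_*$. Put
$$\Delta=\lfloor(q-p)n\rfloor,\qquad\tau=e^{\lambda n},\qquad V=\tau/\sqrt{2a}.$$
We apply Proposition 3 to the following matrices.

- Row $i$ of $F$ equals $V$ on $I_i^+$, equals $-V$ on $I_i^-$, and vanishes elsewhere. Thus $I+F_UF_U^T$ is diagonal with entries $v_i(U)=1+V^2(u_i^++u_i^-)$.
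- Row $i$ of $\Xi$ is a random vector $\xi_i$ supported on $I_*$. All entries on $I_*$, in all rows, are independent $\mathcal N(0,\tau^2/n)$.
- The entries of $B1_U$ are the differences of consecutive entries of $1_U$ within each $I_i^0$, the numbers $ru_i^++au_i^0$, and the number $ru_*-\Delta\sum_iu_i^0$.

The number of rows depends only on $r$ and $p$.

*Compatible sets.* Let $E$ be the event that $S$ contains no $I_i^0$ entirely and meets every $I_i^+\cup I_i^-$. Then
$$\mathbb P[E^c]\le m\big(p^r+(1-p)^{2r}\big),$$
which tends to zero as $r\to\infty$ because $p<1/2$.

If $U$ is compatible, then $1_U-1_S$ is constant on each $I_i^0$. On $E$ each constant is $0$ or $1$. If any of them is $1$, the last constraint gives $u_*\ge s_*+\Delta$. If all are $0$, the constraints force every count of $U$ to equal that of $S$, and then
$$\omega(U)\le\omega_0:=\Pi(S)\prod_{i=1}^m(2\pi v_i(S))^{-1/2}.$$
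So it is enough to find one compatible set with weight above $\omega_0$.

*A subset sum.* Call $i$ *ready* if $s_i^+=s_i^-=a$ and $s_i^0=0$. These events are independent of each other and of $s_*$. Each has probability at least $(1-p)^r/(r+1)^2$.

Condition on $S$ with $|s_*-pn|\le n^{2/3}$, an event of probability $1-o(1)$. Let $\mathcal T$ be the family of subsets of $I_*$ of size $s_*+\Delta$. Then $|\mathcal T|=e^{(H(q)+o(1))n}$, so $|\mathcal T|/\tau\to\infty$. For a ready $i$ and $T\in\mathcal T$, put
$$X_T=\tilde y_i-\xi_i^T1_T=\xi_i^T(1_S-1_T)+Y_i,$$
where $Y_i\sim\mathcal N(0,1+\tau^2)$ is independent of $\xi_i$. The variance of $X_T$ lies in $[\tau^2,3\tau^2]$, so for large $n$
$$\frac1{3\tau}\le\mathbb P[|X_T|\le1]\le\frac1\tau .$$
For $T\ne T'$, conditioning on $\xi_i$ gives
$$\mathbb P[|X_T|\le1,\ |X_{T'}|\le1]\le\frac1\tau\,\mathbb P\big[|\xi_i^T(1_T-1_{T'})|\le2\big]\le\frac2{\tau^2}\sqrt{\frac n{|T\triangle T'|}}.$$
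For a uniform pair, $|T\triangle T'|$ has mean $(2q(1-q)+o(1))n$ and variance $O(n)$. It is therefore at least $q(1-q)n$ for all but a fraction $O(1/n)$ of pairs. The average of the square root over distinct pairs is thus at most $(q(1-q))^{-1/2}+o(1)$.

By the second moment method, some $T$ has $|X_T|\le1$ with probability at least a constant $c_q>0$ depending only on $q$. In that case call $i$ *successful*, and let $T_i$ be the first such $T$ in a fixed order.

Given $S$, different rows are independent. So the probability that no index is successful is at most $\exp(-c_qr^3/(r+1)^2)+o(1)$. Fix $r$ so that, for large $n$, with probability at least $1-\delta/3$ the event $E$ holds, $|s_*-pn|\le n^{2/3}$, and some index is successful.

*Comparison of weights.* For a successful $i$, form $U_i$ from $S$ by replacing $S\cap I_*$ with $T_i$, deleting $I_i^+\cup I_i^-$, and adding $I_i^0$. This set is compatible and $|U_i|\le|S|+\Delta+r$. Also $v_i(U_i)=1$, $v_i(S)=1+\tau^2$, and $v_l(U_i)=v_l(S)$ for $l\ne i$.

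Given $S$, $\xi_i$ and $Y_i$, the residual $\tilde y_l-\xi_l^T1_{T_i}$ for $l\ne i$ is a centered Gaussian. On $E$ its variance is at most $v_l(S)+\tau^2\le(1+2a)v_l(S)$. Since $m$ and $a$ are fixed, Markov's inequality shows that, outside an event of probability $o(1)$,
$$\sum_{l\ne i}\frac{(\tilde y_l-\xi_l^T1_{T_i})^2}{v_l(S)}\le\sqrt n$$
on $E$ for every successful $i$. Then
$$\ln\frac{\omega(U_i)}{\omega_0}\ge\ln\tau-\frac12-\frac{\sqrt n}2-L(\Delta+r)=\big(\lambda-(q-p)L-o(1)\big)n>0.$$

So with probability at least $1-\delta/2$, every maximizer of $\omega$ has size at least $s_*+\Delta\ge qn-n^{2/3}-1$. Fix a realization of $\Xi$ for which the conditional probability is at least as large. By Proposition 3, for small $\eta>0$ the same size bound holds for $\widehat S$ with probability at least $1-\delta$. ∎

### 3.3 Proof of Theorem 2

**Part (a).** Condition on $S$ with $|S|\le2k$. With high probability (6) holds, and by Chebyshev's inequality so does $\|e\|^2\le M+\sqrt{MkL}$. Suppose that these hold and that $|\widehat S|=n$, where
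$$12\big(k+\sqrt{Mk/L}\big)\le n\le4kL/\ln L.\tag{8}$$
Then $\sqrt{MkL}\le nL/4$, and some $U$ of size $n$ satisfies
$$\|P_{U\cup S}e\|^2\ge2L(n-3k)\ge nL,\qquad\|(I-P_{U\cup S})e\|^2\le M-\tfrac34nL .$$

For a fixed $U$, these two squared norms are independent chi-squared variables with $d$ and $M-d$ degrees of freedom, where $d\le2n\le nL/4$. The second lies at least $nL/2$ below its mean. By (2), the probability that such a $U$ exists is at most
$$e^{n(L+2)}\cdot(eL)^ne^{-L(n-3k)}\cdot e^{-n^2L^2/(16M)}=\exp\left(n(3+\ln L)+3kL-\frac{n^2L^2}{16M}\right).$$
By (8), the exponent is at most $5kL+3kL-9kL=-kL$. The sum over the at most $4kL$ values of $n$ tends to zero.

Together with Proposition 1, this gives $|\widehat S|\le12(1+R)k$ with high probability. By (5), the squared error is then at most $(6+\sqrt8)^2(1+R)kL\le80(1+R)kL$.

**Part (b).** Almost all of the signal will lie on slightly short columns, which are expensive to select. One extra row measures their total amplitude, and the estimate must account for it. A second group of columns contributes little to that row, but the noise makes many of them cheap to select.

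*Construction.* Put
$$\alpha=1-\frac\varepsilon4,\qquad\kappa=\frac{\varepsilon^2}{128},\qquad\delta=\frac\kappa{16},\qquad w=\sqrt{\frac{\varepsilon}{8k}},\qquad t=\lfloor c_0Rk\rfloor .$$
Here $c_0>0$ satisfies $13c_0<\kappa/8$ and $6c_0^2C_\delta\le1$. Let $K=(101/c_0)^2$ and $m=\lfloor(M-1)/2\rfloor\ge M/3$. Then
$$t\ge100k,\qquad t\ln L\le c_0kL,\qquad t^2L^2/m\le3c_0^2kL.\tag{9}$$
Split the indices into $I_1$ and $I_2$ with $|I_2|=\lfloor N/L\rfloor$, and set
$$A=\begin{pmatrix}w\mathbf 1^T&(wk/t)\mathbf 1^T\\ \alpha G_1&0\\0&G_2\end{pmatrix}.$$
The matrices $G_1,G_2$ have $m$ rows and independent $\mathcal N(0,1/m)$ entries. If $M$ is even we append a zero row, which has no effect. Until the final step, probabilities include the randomness of $A$.

By (9), $t\ln(eN/t)\le2tL\le6c_0^2m$. So with high probability both $G_i$ have RIP with $(t,\delta)$, and we work on this event. For a unit vector $v$ with at most $4k$ non-zero entries,
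$$1-\varepsilon\le\alpha^2(1-\delta)\le\|Av\|^2\le1+\delta+4kw^2\le1+\varepsilon .$$
Thus $A$ has the required RIP.

Write $y=(y_0,y_1,y_2)$ and $e=(e_0,e_1,e_2)$ according to the row blocks. Write $U_i=U\cap I_i$ for sets and $u^{(i)}$ for the restriction of a vector to $I_i$. Since $|S_1|=(1+o_P(1))k$ and $|S_2|=o_P(k)$,
$$y_0=(1+o_P(1))\mu wk,\qquad(\mu wk)^2=\varepsilon kL/4,\qquad\|x\|^2=(2+o_P(1))kL.\tag{10}$$
We compare supports through $\Gamma(U)=\gamma(U)-\frac12\|y_1\|^2-\frac12\|y_2\|^2$.

*Step 1: a large support with small cost.* Condition on $x$, $e$ and the columns of $G_2$ indexed by $S_2$. This fixes $y_2$. For the other columns $g_j$ of $G_2$, the variables
$$\zeta_j=\sqrt m\,\langle g_j,y_2\rangle/\|y_2\|$$
are independent standard normals. They are also independent of the components of the $g_j$ orthogonal to $y_2$.

With high probability there are at least $N/(2L)$ such columns. By (3), the expected number with $\theta\le\zeta_j\le\mu$ is at least $c_1kL^{3/2}/2$, while $t\le kL$. So with high probability there are $t$ of them. Let $T$ consist of the first $t$.

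The variable $\|y_2\|^2$ stochastically dominates $\chi_m^2$, and $tL/\sqrt m=O(\sqrt{kL})$ by (9). Hence
$$\mu\langle y_2,G_21_T\rangle\ge t\theta^2\frac{\|y_2\|}{\sqrt m}\ge2tL-6t\ln L-o_P(kL),$$
$$\frac{\mu^2}2\|G_21_T\|^2=\frac Lm\Big(\sum_{j\in T}\zeta_j\Big)^2+\frac{tL}m\chi^2_{m-1}\le\frac{2t^2L^2}m+tL+o_P(kL).$$
Take $u=\mu1_T$ in (1). The residual in the top row is $y_0-\mu wk=o_P(\sqrt{kL})$. Also $\ln\det\Phi(T)\le\sigma^2\|A_T\|_F^2\le2t=o(kL)$. The terms of order $tL$ cancel, and (9) gives, with high probability,
$$\Gamma(T)\le6t\ln L+2t^2L^2/m+o_P(kL)\le13c_0kL.\tag{11}$$

*Step 2: every small support has a larger cost.* Let $|U|\le t/2$, let $u$ be supported on $U$, and put $v=u-\mu1_U$. Since $\sigma\le1$ and $\det\Phi(U)\ge1$, equation (1) gives $\Gamma(U)\ge\min_u(J_0+J_1+J_2)$, where
$$\begin{aligned}
J_0&=\tfrac12\big(y_0-(Au)_0\big)^2+\tfrac14\|v\|^2,\\
J_1&=L|U_1|+\tfrac12\|y_1-\alpha G_1u^{(1)}\|^2-\tfrac12\|y_1\|^2+\tfrac14\|v^{(1)}\|^2,\\
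J_2&=L|U_2|+\tfrac12\|y_2-G_2u^{(2)}\|^2-\tfrac12\|y_2\|^2 .
\end{aligned}$$
We bound these three terms uniformly in $U$ and $u$.

*The term $J_2$.* Let $Q_W$ project onto the span of the columns of $G_2$ indexed by $W$. Put $X(W)=\|(Q_{W\cup S_2}-Q_{S_2})e_2\|^2$. Then
$$J_2\ge L|U_2|-\tfrac12X(U_2)-\tfrac12\|Q_{S_2}y_2\|^2.$$
The last squared norm has mean at most $p|I_2|(\mu^2+2)=O(k)$. Given $G_2$ and $S$, the variable $X(W)$ is chi-squared with at most $|W|$ degrees of freedom. With $\beta=1-1/L$, its moment generating function gives
$$\mathbb E\sum_{W\subseteq I_2}e^{\beta(X(W)/2-L|W|)}\le\big(1+\sqrt L\,e^{1-L}\big)^{|I_2|}\le e^{2ek/\sqrt L}.$$
By Markov's inequality, with high probability $X(W)/2-L|W|\le k$ for all $W$. Thus
$$J_2\ge-o_P(kL).\tag{12}$$

*The term $J_1$.* Put $z=G_1^Te_1$, $h=z+\alpha x^{(1)}$, and $d_j=(|h_j|-(1+\delta)\mu)_+$ for $j\in I_1$. We first check that $\|d\|^2=O_P(k)$.

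For $j\in S_1$ we have $d_j\le|z_j|+|x_j-\mu|$, which has bounded second moment. For $j\notin S_1$, condition on $e_1$, so that $z_j\sim\mathcal N(0,\|e_1\|^2/m)$. With high probability this variance is at most $(1+\delta)^2$. The conditional mean of $d_j^2$ is then at most $(1+\delta)^2e^{-\mu^2/2}=O(p)$. Summing over $j$ proves the claim.

With high probability $|S_1|\le2k$, so $|U_1\cup S_1|\le t$. The RIP of $G_1$ then gives
$$\tfrac12\|y_1-\alpha G_1u^{(1)}\|^2-\tfrac12\|y_1\|^2\ge-\alpha\langle h,u^{(1)}\rangle+\left(\tfrac{\alpha^2}2-\delta\right)\|u^{(1)}\|^2-\tfrac\delta2\|x\|^2 .$$
Use $\alpha h_ju_j\le\alpha\mu|u_j|+\delta\mu|u_j|+\delta u_j^2+d_j^2/(4\delta)$ and $L=\mu^2/2$. This yields
$$J_1\ge\sum_{j\in U_1}\Big[\tfrac12(\mu-\alpha|u_j|)^2+\tfrac14(|u_j|-\mu)^2-3\delta\max\{u_j^2,\mu^2\}\Big]-\frac\delta2\|x\|^2-\frac{\|d\|^2}{4\delta}.$$
Let $a=\mu-\alpha|u_j|$ and $b=|u_j|-\mu$. Then $a+b=(1-\alpha)|u_j|$ and $a+\alpha b=(1-\alpha)\mu$, so
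$$\tfrac14(a^2+b^2)\ge\tfrac18(1-\alpha)^2\max\{u_j^2,\mu^2\}=\kappa\max\{u_j^2,\mu^2\}.$$
Each bracket is therefore at least $(\kappa-3\delta)\mu^2\ge\kappa L$. By (10),
$$J_1\ge\kappa L|U_1|-\delta kL-o_P(kL).\tag{13}$$

*The term $J_0$.* Always $J_0\ge0$. Suppose $|U_1|\le k/4$. The top row of $A_U$ then has norm at most one, and its entries sum to at most $\frac34wk$. By (10), the mismatch $b_0=y_0-\mu(A1_U)_0$ is at least $\mu wk/5$ with high probability. Therefore
$$J_0\ge\min_s\left\{\tfrac12(b_0-s)^2+\tfrac14s^2\right\}=\frac{b_0^2}6\ge\frac{\varepsilon kL}{600}\ge\frac{\kappa kL}4 .$$
So $J_0+\kappa L|U_1|\ge\kappa kL/4$, whatever the size of $U_1$. Combining this with (12) and (13), with high probability
$$\min_{|U|\le t/2}\Gamma(U)\ge(\kappa/4-\delta)kL-o_P(kL)\ge\kappa kL/8.\tag{14}$$

*Step 3: conclusion.* Since $13c_0<\kappa/8$, (11) and (14) give $|\widehat S|>t/2$ with high probability. By averaging, fix realizations of $A$ that have RIP and for which this still holds.

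Proposition 2 and $t\ge100k$ now give, with high probability,
$$\|A(\widehat x-x)\|\ge\sqrt{0.94\,tL}-\sqrt{0.08\,tL}\ge\sqrt{tL/3}.$$
Both claims follow with $c=c_0/4$. ∎

### 3.4 Proof of Theorem 3

By rescaling $A$ we may take $\sigma=1$. Put
$$\ell=\frac{L}{10\ln L},\qquad V=\ell\sqrt{2L},\qquad\rho=\sqrt{\frac L{1+L}},\qquad n_2=\left\lfloor\frac1{pL}\right\rfloor .$$
We define one block on $\mathbb R^{n_2+1}$, with standard basis $b_0,\dots,b_{n_2}$. It has $\lfloor1/(2p)\rfloor$ *heavy* columns, all equal to $Vb_0$. It also has $n_2$ *light* columns $\sqrt{1+L}\,b_0+\sqrt L\,b_j$, for $1\le j\le n_2$.

Let $A$ be block diagonal with $\lfloor k\rfloor$ such blocks, padded with zero columns. Then $M\le2N/L$. The blocks are independent and $\gamma$ is additive over them, so we study one block.

Consider a support with $h$ heavy columns and a set $T$ of $n$ light columns. Under this support the $y_j$ with $j\ge1$ are independent, with variance $1+L$ on $T$ and variance $1$ elsewhere. Given them, $y_0$ is Gaussian with mean $\rho\sum_Ty_j$ and variance $1+n+hV^2$. Up to a term common to all supports, the cost is
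$$hL+\sum_{j\in T}a_j+\tfrac12\ln(1+n+hV^2)+\frac{(y_0-\rho\sum_Ty_j)^2}{2(1+n+hV^2)},\tag{15}$$
where $a_j=L+\frac12\ln(1+L)-\frac12\rho^2y_j^2$.

Call the block *good* if the following three conditions hold.

1. Exactly one heavy column is active, no light column is active, and $V\le y_0\le2V$.
2. $|y_j|\le\sqrt{2L}$ for all $j\ge1$.
3. At least $2\ell$ of the $y_j$ with $j\ge1$ lie in $[\theta,\sqrt{2L}]$.

The probability of condition 1 tends to a positive constant. Given it, the $y_j$ with $j\ge1$ are independent standard normals. Condition 2 then fails with probability at most $n_2e^{-L}\to0$. By (3), the count in condition 3 has mean at least a constant times $L^{3/2}$, so that condition holds with high probability. A block is therefore good with probability bounded away from zero.

In a good block every $a_j$ is non-negative, so a support with $h\ge1$ costs at least $L$. A support with $h=0$ and $n\le\ell/2$ has $y_0-\rho\sum_Ty_j\ge V/2$. It costs at least $\ell^2L/(4+2\ell)>L$.

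Now take $h=0$, and let $T$ consist of $n=\lfloor y_0/\sqrt{2L}\rfloor\in[\ell-1,2\ell]$ indices from condition 3. Since $\rho^2\theta^2\ge2L-6\ln L-2$, each has $a_j\le4\ln L$. Moreover,
$$0\le y_0-\rho\sum_Ty_j\le\sqrt{2L}+n\big(\sqrt{2L}-\rho\theta\big)=O(\sqrt L).$$
The cost (15) is thus at most $8\ell\ln L+O(\ln L)=0.8L+O(\ln L)<L$.

It follows that $\widehat S$ contains more than $\ell/2$ columns of every good block. Since $k\to\infty$, a fixed positive fraction of the blocks is good with high probability. ∎

## 4 Discussion

The cap of [1] changes the worst-case rate of the estimator. Inequality (4) holds for the capped estimator whenever $|W|\le2k$, and this is all that the proof of (5) uses. Regression on the capped support therefore has squared prediction error at most $34kL\sigma_e^2$ with high probability, for every matrix and all parameters. By Theorem 2, removing the cap can multiply this rate by a factor of order $R$, even under RIP.

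Consider $p=0.01$, the value in the numerical example of [1]. Solving $D(q\|p)=H(p)$ gives $q^*\approx0.058$. For large $N$, the MAP support can thus be about $5.8$ times as large as the true support, and no matrix gives a ratio of expected sizes above $q^*/p$.

Overshoot requires substantial posterior uncertainty. Apply data processing in (7) to the event $\{|U|>2k\}$, whose prior probability is at most $e^{-(2\ln2-1)k}$. This gives
$$\mathbb P[|\widehat S|>2k]\le\frac{H(S|y)+\ln2}{(2\ln2-1)k}.$$
The cap is therefore inactive with high probability whenever $k\to\infty$ and $H(S|y)=o(k)$.

Our lower bounds describe worst cases. Theorem 1(b) uses an extremely small ratio $\sigma_1/\mu_1$. Theorem 2(b) uses moderate parameters and a nearly isometric matrix, but its constant $c$ is small and has not been optimized. That construction also needs a non-zero mean and two slightly different column norms. We have not determined the worst case under RIP when the mean is zero, or when all columns have exactly the same norm.
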